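# The Signalling Cost of Fair Rate Allocation in Deep Cluster Trees: Bisection Is Optimal among Deterministic Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many bits a deterministic protocol must exchange in order to compute the fair rate allocation of a deep cluster tree. The $N$ sensors hold private data of $O(\log N)$ bits and communicate asynchronously over the tree links. We prove that on every tree of large depth $D$, computing the rates to within a sufficiently small $\varepsilon$ takes $\Omega(\log D\cdot\min\{\log(1/\varepsilon),\log D\})$ bits on some link in the worst case. The bound allows any number of rounds and holds with equal priorities and a single congested channel. When the depth is $N^{\Omega(1)}$ and the priority ratios are bounded, it matches the cost of bisection up to a constant factor. The same proof shows that deterministic computation of the median on a path costs $\Theta(\log^2N)$ bits on the busiest link, and that a deterministic streaming algorithm for the median with $O(\log N)$ bits of memory needs $\Omega(\log N)$ passes.

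**Keywords:** wireless sensor networks; fair rate allocation; network utility maximization; signalling; communication complexity

## 1. Introduction

A Wireless Sensor Network (WSN) that shares its guaranteed time slots fairly must first compute the shares, and the messages spent on this drain the batteries. Morell et al. [1] formulated the task in cluster trees as a Network Utility Maximization (NUM) problem. In their simulations, the Coupled-Decompositions Method (CDM) needed up to 500 times less signalling than dual decomposition. They concluded that fairness is worth having if its signalling cost can be controlled, which raises the question of how small that cost can be.

There is a simple benchmark. Bisection on the channel prices gains one bit of precision per iteration and sends one partial sum of $O(\log N)$ bits over each link. This looks wasteful. Two parties can bisect with a constant number of bits per iteration [2], and a network could try approximate sums, local negotiation, or updates that converge faster than linearly.

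In this paper, we show that in deep trees no deterministic method gains more than a constant factor in the worst case. In the asynchronous model of Section 2.1, with $O(\log N)$-bit data and bounded priority ratios, the optimal number of bits on the busiest link of any tree of depth $N^{\Omega(1)}$ is

$$\Theta\big(\log N\cdot\min\{\log(1/\varepsilon),\log N\}\big)$$

for all sufficiently small $\varepsilon\ge0$. Our contribution is the lower bound.

No single cut of the network can yield this product, because the two sides of a cut solve the hard instances with $O(\log N)$ bits. Instead, we build an adversary that works on $\Theta(\log N)$ length scales at once. Its main properties are: (i) $\eta_0\log N$ new bits per link, for a small constant $\eta_0$, reveal little at a typical scale; (ii) small changes at all scales then move the optimum across a constant fraction of its current range, unnoticed by the sink; and (iii) a constant number of bits of precision pays for restoring the adversary's position.

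The paper is organized as follows. Section 2 states the problem, reviews earlier work and proves the lower bound for an abstract crossing problem. Section 3 applies it to cluster trees and to the median, and Section 4 concludes. The longest proof is in the Appendix.

## 2. Signalling Cost of Distributed Fair Rate Allocation

### 2.1. Problem Formulation

Consider a tree with a sink and $N$ sensors. As in [1], the problem is

$$\max\sum_jU_j(r_j)\quad\text{s.t.}\quad m_j\le r_j\le M_j,\qquad\sum_{j\text{ below }i}r_j\le c_i\ \text{ for every node }i.\tag{1}$$

The utilities are those of [3], given by $U_j'(r)=w_jr^{-\gamma}$ with a public $\gamma>0$. We assume strict feasibility and put $a_j=w_j^{1/\gamma}$. For a constant $\Lambda\ge1$, the data satisfy $0<m_j<M_j\le1$, $1\le a_j\le\Lambda$ and $c_j\le N$, and they are multiples of $2^{-\lceil\Lambda\log N\rceil}$. Node $j$ knows the tree and its own $a_j,m_j,M_j,c_j$.

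A *protocol* lets each node react deterministically to its data and to the messages it receives. Messages are nonempty bit strings that travel in order over the tree links with arbitrary delays, so timing carries no information. Methods with a fixed signalling schedule are a special case. Each sensor must output its optimal rate to within $\varepsilon$. The *load* is the largest number of bits that cross one link, over all inputs and delays.

Logarithms are binary, except that entropies and divergences are measured in nats.

### 2.2. Existing Work

Decomposition methods for NUM [1,4,5] give upper bounds on signalling. For two parties, $O(\log(1/\varepsilon))$ bits suffice in one-dimensional convex optimization [2], and logarithmically many bits suffice for the median [6] and for the crossing point of two monotone functions [7]. In sensor networks, Patt-Shamir [8] computes the median deterministically with $O(\log^2N)$ bits per node.

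Known lower bounds address the two factors separately. Round elimination [9] shows that messages of $s\ge\log N$ bits require $\Omega(\log N/\log s)$ rounds for monotone crossing [7]. Similarly, a streaming median algorithm with polylogarithmic memory needs $\Omega(\log N/\log\log N)$ passes [10]. These bounds do not limit the load of a protocol with many short messages. In the other direction, deterministic approximate counting in one pass needs $\Omega(\log N)$ bits [11,12], and the coin problem needs $\Omega(\log N)$ bits summed over all passes [13,14]. Comparison-based selection has its own bounds [15,16]. We know of no earlier superlogarithmic lower bound on the load for Problem (1) or for the median.

We borrow four ideas. Proposition 2 is the crossing-sequence argument of Hennie [17]. The divergence in Section 2.5 is a truncated form of that of Dupuis and Mao [18]. The telescoping in Proposition 5 is modelled on the information measures of [13,14]. The restart at the end of an epoch is a round-elimination step [9].

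### 2.3. Review of Bisection

The following method is standard in spirit (see [19] for centralized allocation under tree constraints).

**Proposition 1** *For $0\le\varepsilon\le1/2$, Problem (1) can be solved on every tree with load $O(\log N\cdot\min\{\log(1/\varepsilon),\log N\})$.*

**Proof** For a *level* $u\in[0,1]$, put

$$b_j(u)=\min\{M_j,\max\{m_j,a_ju\}\},\qquad F_i(u)=\sum_{j\text{ child of }i}\big(b_j(u)+\min\{c_j,F_j(u)\}\big).$$

Let $t_i$ be the largest level with $F_i(t_i)\le c_i$. Let $u_i$ be the minimum of these levels over $i$ and its ancestors. Give each child $j$ of $i$ the rate $b_j(u_i)$. By induction from the leaves, the total rate below $i$ is $F_i(u_i)\le c_i$. Take the price at $i$ to be $u_i^{-\gamma}$ if $u_i<1$, and $0$ otherwise. Prices rise down the tree, and only at tight constraints. The KKT conditions therefore hold.

Each node keeps a half-open dyadic interval containing $u_i$, the last interval being closed at 1. In one iteration, $j$ sends up its term of $F_i$ at the midpoint of the interval of its parent $i$. If the two intervals coincide, $j$ computes this term from its children's messages. Otherwise $t_j$ lies below the parent's interval, and the minimum equals $c_j$.

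The next binary digits are then sent down. The digit of $j$ is 1 exactly when $F_j\le c_j$ at its own midpoint and, if it shares its parent's interval, the parent's digit is 1.

After $\lceil\log(\Lambda/\varepsilon)\rceil$ iterations the rates are accurate. Each $u_i$ is a fraction with denominator $N^{O(1)}$, so $O(\log N)$ iterations determine it exactly. All messages have $O(\log N)$ bits. ∎

### 2.4. The Crossing Problem

Let $Q$ be a large absolute constant, fixed in Section 2.6, and let $n$ be large in terms of $Q$. Put

$$P=2^{4n},\qquad\kappa=\Big\lfloor\frac{\log n}{20\log Q}\Big\rfloor.$$

Players $1,\dots,P$ lie on a path. An *observer* without input sits at position 0. Link $j$ joins positions $j$ and $j+1$, and link $P$ is unused.

**The search tree.** This auxiliary tree has $\lfloor n/(100\log n)\rfloor$ *epochs* of $\kappa$ layers each, followed by a layer of leaves. Within an epoch, the vertices have *ranks* $\kappa,\dots,1$ from top to bottom. A vertex of rank 1 has $n^5$ children, and one of higher rank has $Q$. Let $V_v$ consist of $v$ and its descendants in the same epoch. Then $|V_v|\le Q^\kappa\le n^{1/20}$. The tree has height $\Omega(n)$ and at most $2^{n/10}$ vertices.

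Each vertex $w$ has an interval with centre $z_w$ and half-width $\delta_w$. The root has $[1/4,3/4]$, and the children of $w$ divide the middle half of its interval equally. An epoch shrinks the intervals by at most $n^6\le Q^{240\kappa}$. Hence

$$\delta_w\ge Q^{-240t}/4\quad\text{at depth }t.\tag{2}$$

**The inputs.** Let $Z$ be $n^{-1/2}$ times a sum of $n$ independent uniform signs, and let $[Z]$ be $Z/20$ clipped to $[-1,1]$. The input of player $j$ is a *label* $y_j^w$ in the range of $[Z]$ for every vertex $w$. The *reference law* makes the labels independent copies of $[Z]$. The input defines

$$x_j(u)=u-\sum_wy_j^w\varphi_w(u),\qquad\varphi_w(u)=\min\Big\{\frac{\delta_w}4,\frac{(\delta_w-|u-z_w|)_+}2\Big\}.$$

The sloping parts of different $\varphi_w$ do not overlap, so $x_j$ has slope in $[1/2,3/2]$. It also fixes $1/4$ and $3/4$. A bar denotes the average over the players. The observer must estimate the solution $u^*$ of $\bar x(u^*)=1/2$.

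Put $o_v=\frac12+\frac14\sum_w\bar y^w\delta_w$, where the sum is over the proper ancestors of $v$. Call $v$ *centred* if $|o_v-z_v|\le\delta_v/4$. At the ends of the interval of $v$ we have $\bar x(u)-1/2=u-o_v$. So $u^*$ lies in the interval of every centred vertex.

Suppose that $v$ is centred and has $Q'$ children. A child $q$ is centred if

$$|\bar y^v-t_q|\le\frac1{2Q'},\qquad\text{where }t_q=\frac{4(z_q-o_v)}{\delta_v}.\tag{3}$$

The *targets* $t_q$ are spaced $4/Q'$ apart, and every subinterval of $[-1,1]$ of length $10^{-6}$ contains at least $10^{-7}Q'$ of them.

**Token protocols.** In a token protocol, the observer starts with a token. In each *move*, the holder passes the token and one bit to a neighbour, as a function of its input and its history. Eventually the observer halts with its estimate. The bits that have crossed a link form its *crossing sequence*.

Given strings on the two links of a player, we can replay the player, reading its incoming bits from the strings. We stop when the next bit to be read or written is missing. The player is *consistent* if its outgoing bits agree with the strings and both strings are then exhausted.

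**Proposition 2** *A tuple of strings consists of the crossing sequences of a partial run on a given input if and only if the observer and all players are consistent.*

**Proof** Necessity is clear. For sufficiency, follow the true run until the replay of the token holder ends. Up to then, the run agrees with the strings, and the holder's two strings are exhausted. Each neighbour is waiting for the token on an exhausted link, so its replay has also ended and its other string is exhausted. The same argument continues to both ends of the path. ∎

### 2.5. Chain Laws and Potentials

The adversary maintains a distribution on finite *configurations* $(s_0,\omega_1,s_1,\dots,\omega_P,s_P)$. Here $\omega_j$ is the data of player $j$ and $s_j$ is the *state* of link $j$.

A *chain law* is a distribution proportional to a product $\prod_j\psi_j(s_{j-1},\omega_j,s_j)$. For an interval $S$ of players, let $s_{\partial S}$ denote the states of its two end links. Under a chain law, the inside and the outside of $S$ are independent given $s_{\partial S}$.

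Divide the players into $2^{2n}$ *segments* of length $2^{2n}$. A chain law is *pinned* if the states at the segment ends are constant. The segments are then independent.

A *block* is a dyadic interval of players of size $2,4,\dots,2^n$. Let $v_0$ be the top vertex of the current epoch. Each block $I$ carries a sign vector $\xi_I\in\{\pm1\}^{V_{v_0}}$, and we put

$$Z_j=n^{-1/2}\sum_{I\ni j}\xi_I.$$

The data $\omega_j$ consist of the input of $j$ and the signs of the blocks that contain $j$. The state $s_j$ contains the crossing sequence of link $j$, the signs of the blocks that contain both $j$ and $j+1$, and possibly further records. We call $[Z_j^w]$ the *ideal label* of $j$ at $w$.

**A divergence.** Let $\pi$ be a product law on $\mathbb R^U$, and let $K\in[1,\infty]$ and $\beta\ge1$. For a random vector $X$ with finitely many values, put

$$\Delta(X)=\sup_f\Big\{\mathbb Ef(X)-\frac1\beta\ln\mathbb E_\pi e^{\beta f}\Big\}.$$

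The supremum is over all $f$ with $|f(x)-f(x')|\le\min\{K,\|x-x'\|_1\}$. We write $\Delta(X\mid A)$ for its value at the conditional law given $A$.

**Proposition 3** *The divergence has the following properties.*

*(i) It is convex in the law of $X$, lies in $[0,K]$ and vanishes at $\pi$. Moreover, $|\Delta(X)-\Delta(X')|\le\mathbb E\|X-X'\|_1$.*

*(ii) $\mathbb E\Delta(X\mid A)\le\Delta(X)+I(A;X)/\beta$.*

*(iii) Dropping coordinates does not increase it. For $Q$ disjoint sets of coordinates, the divergences with truncation $K/Q$ add up to at most $\Delta(X)$.*

**Proof** Part (i) follows from the definition and Jensen's inequality. For (iii), add the test functions of the sets and use that $\pi$ is a product.

For (ii), take a test function $f_a$ for each value $a$ of $A$, normalized by $\mathbb E_\pi e^{\beta f_a}=1$. Then $f=\beta^{-1}\ln\sum_a\Pr(A=a)e^{\beta f_a}$ is a test function with the same normalization. Also, $p(a\mid x)=\Pr(A=a)e^{\beta(f_a(x)-f(x))}$ is a conditional distribution. By Gibbs' inequality, $\beta\,\mathbb E[f_A(X)-f(X)]\le I(A;X)$. ∎

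By convexity, if $X$ depends only on the data in $S$, and $S\subseteq S'$, then under a chain law

$$\mathbb E\Delta(X\mid s_{\partial S'})\le\mathbb E\Delta(X\mid s_{\partial S}).\tag{4}$$

**Test intervals.** Put $g=\lceil2\log n\rceil$. A *test interval* of scale $\ell\in(n/2,n]$ is any interval $T$ of $2^\ell$ players inside a segment. Let $T_i$ be $T$ without $2^{\ell-i}$ players at each end. The *pieces* of $T$ are $T_{[20]}=T_{20}$ and $T_{[i]}=T_i\setminus T_{i-1}$ for $20<i\le g$. Define

$$X_{T,i}=2^{-\ell}\sum_{\text{blocks }I\subseteq T}|I\cap T_{[i]}|\,\xi_I.$$

This vector depends only on the data in $T_i$. Its divergence is always taken with $\beta=2^i$ and with $\pi$ equal to its law under independent uniform signs.

For $1\le k\le\kappa$, the *window* $T^{(k)}$ is $T$ without $k2^{\ell-3g}$ players at each end. It contains $T_g$. Using the coordinates in $U$ and truncation $K$, put

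$$\Phi(\nu;U,K,k)=\operatorname{avg}_\ell\operatorname{avg}_T\sum_{i=20}^g\mathbb E_\nu\Delta\big(X_{T,i}\mid s_{\partial T^{(k)}}\big).$$

**The potentials.** At a vertex $v$ of rank $k$ we use four quantities.

- $\Phi_v=\Phi(\nu;V_v,Q^k,k)$.
- $\Psi_v$ is the expected divergence of the empirical law of $(Z_j^w)_{w\in V_v}$ over the players. Here $\beta=1$, $K=\infty$, and $\pi$ is the law of independent copies of $Z$.
- $\Xi$ is the expected fraction of players whose labels on $V_{v_0}$ are not all ideal.
- $\Gamma_v$ is the average over $j$ of the expected Kullback–Leibler (KL) divergence, from the reference law, of the conditional law given $(s_{j-1},s_j)$ of the labels of $j$ on those descendants of $v$ that lie beyond the epoch.

We will use the following fact twice. The empirical law in $\Psi_v$ lives on $2^{o(n)}$ points, in a set of diameter $n^{O(1)}$. Therefore,

$$\text{if the segments are independent, its expected }\ell_1\text{-transport distance from its mean is }o(1).\tag{5}$$

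**Proposition 4** *Let $v$ have rank $\kappa$, and fix the crossing sequences. Let $\nu_1,\dots,\nu_P$ be laws for the inputs whose marginals on the subtree of $v$ have average KL divergence at most $n^{-2}$ from the reference law. Then there is a pinned chain law with these crossing sequences, with the input of each $j$ in the support of $\nu_j$, and with*

$$\Phi_v=o(1),\qquad\Psi_v=o(1),\qquad\Xi\le1/n,\qquad\Gamma_v\le n^2.$$

**Proof** Draw the signs independently and uniformly. The ideal labels of each player then have the reference law. Independently given the signs, let each $j$ draw its input from $\nu_j$ by a maximal coupling with its ideal labels. This is a pinned chain law. Pinsker's inequality bounds $\Xi$. The states next to $j$ reveal at most $n|V_v|$ signs, so $\Gamma_v\le n^{-2}+n|V_v|$. Fact (5) bounds $\Psi_v$.

Finally, $X_{T,i}$ has law $\pi$ given $s_{\partial T^{(\kappa)}}$ unless some block inside $T$ meets $T_g$ and crosses an end of the window. In that case, a multiple of $2^{\ell-g-1}$ lies within $2^{\ell-2g}$ of an end of $T$. This happens for a fraction $O(2^{-g})$ of the test intervals. Thus $\Phi_v=O(gQ^\kappa2^{-g})=o(1)$. ∎

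The next result shows that new information is shared out among the scales.

**Proposition 5** *Let $\nu'$ arise from $\nu$ by appending a variable $A_j$ to each state. Suppose that both are chain laws and that $\nu$ is the marginal of $\nu'$. Put $\bar H=P^{-1}\sum_jH(A_j)$. Then every $\Phi(\cdot\,;U,K,k)$ increases by at most $\bar H/n$, and $\Gamma_v$ increases by at most $2\bar H$.*

**Proof** The increase of $\Gamma_v$ at player $j$ is a conditional mutual information, which is at most $H(A_{j-1})+H(A_j)$.

For $\Phi$, let $a<b$ be the end links of $T^{(k)}$, and let $Y$ be the old data in $T_i$. By Proposition 3(ii), the term $(T,i)$ increases by at most $2^{-i}I(A_aA_b;Y\mid s_a,s_b)$. Define the nondecreasing functions

$$\begin{aligned}R_a(x)&=H(A_a\mid s_a,\text{ all old data and states from link }a+x\text{ on}),\\L_b(x)&=H(A_b\mid s_b,\text{ all old and new data and states up to link }b-x).\end{aligned}$$

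The interval $T_i$ is at distance at least $2^{\ell-i-1}$ from $a$ and $b$, and $b-a\le2^\ell$. Let $O$ be the old data and states from link $b$ on. Since $\nu$ is a chain law, $Y$ is independent of $O$ given $(s_a,s_b)$. Hence

$$I(A_a;Y\mid s_a,s_b)\le I(A_a;Y\mid s_a,O)\le R_a(2^\ell)-R_a(2^{\ell-i-1}).$$

Since $\nu'$ is a chain law, $H(A_b\mid A_a,s_a,s_b)=L_b(b-a)$. Hence

$$I(A_b;Y\mid A_a,s_a,s_b)\le L_b(2^\ell)-L_b(2^{\ell-i-1}).$$

Summed over $\ell$, these differences telescope to at most $(i+1)H(A_a)$ and $(i+1)H(A_b)$. At each scale, a link is the left end of at most one window and the right end of at most one. There are at least $n/2$ scales, each with at least $P/2$ test intervals. The total increase is therefore at most $(8\bar H/n)\sum_{i\ge20}(i+1)2^{-i}\le\bar H/n$. ∎

Small potentials allow the adversary to move $\bar y^v$ by a constant amount.

**Proposition 6** *There is an absolute constant $\eta>0$, independent of $Q$, with the following property. Let $v$ have rank $k$, and let $\nu$ be a pinned chain law with $\Phi_v,\Psi_v,\Xi\le\eta$. Then there are pinned chain laws $\nu^+$ and $\nu^-$, with additional records on the links inside the segments, that satisfy (a)–(c).*

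*(a) When the records are ignored, $\nu^\pm$ is supported in the support of $\nu$, and the law of each $(s_{j-1},\omega_j,s_j)$ has density in $[1/3,3]$ relative to $\nu$. The conditional law of $\omega_j$ given its two states is the same as under $\nu$, even given the records.*

*(b) $\mathbb E^+\bar y^v-\mathbb E^-\bar y^v\ge10^{-6}$.*

*(c) If $k>1$, then $\Phi(\nu^\pm;V_v\setminus\{v\},Q^k,k-1)\le3\Phi_v(\nu)+o(1)$.*

**Proof** See the Appendix. ∎

### 2.6. The Adversary

Put $\eta_0=\eta/200$, assuming as we may that $\eta\le1/10$, and fix $Q=\lceil10^9/\eta_0\rceil$. Consider a token protocol with error at most $\varepsilon'$ and at most $n^2$ bits on every link.

A *position* at a vertex $v$ of depth $t$ and rank $k$ is a pinned chain law with two properties.

- **(P1)** In every configuration of the support, the crossing sequences form a partial run on the input with at least $t\eta_0nP/7$ moves. Moreover, $v$ is centred, with the same $o_v$ throughout the support.
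- **(P2)** $\Phi_v,\Psi_v\le\eta_0$, $\ \Xi\le Q^{\kappa-k}/n$ and $\Gamma_v\le Q^{\kappa-k}n^2$.

At a leaf only (P1) is required. Proposition 4 gives a position at the root.

**Lemma 1** *If there is a position at a non-leaf $v$, and $\varepsilon'$ is smaller than the half-width of its children, then there is a position at a child of $v$.*

**Proof** *Step 1: run the protocol.* Draw an independent variable $\tau$ with $\Pr(\tau=i)=p_0(1-p_0)^i$ for $i\ge0$, and with mean $\eta_0nP$. Continue the run for $\tau$ moves, or until it halts. Append the new bits $A_j$ to the states.

Given the old configuration, the probability of $(A_j)_j$ is $(1-p_0)^{\sum_j|A_j|}$ times the indicator that everyone is consistent, with a further factor $p_0$ if the observer has not halted. This uses Proposition 2. Halting is determined by link 0, so the new law is a chain law.

A random string has entropy at most $2\mathbb E|A_j|+1$, so $\bar H\le3\eta_0n$. By Proposition 5, $\Phi_v\le4\eta_0$ and $\Gamma_v\le2Q^{\kappa-k}n^2$.

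Now condition on the states at the segment ends. All four potentials keep their values on average, because the conditional laws in $\Phi_v$ and $\Gamma_v$ do not change. Since $\mathbb E\tau^2\le3(\mathbb E\tau)^2$, the Paley–Zygmund inequality shows that the conditional mean of $\tau$ is at least $\eta_0nP/2$ with probability at least $1/12$. By Markov's inequality, the probability that some potential exceeds 50 times its bound is at most $4/50<1/12$. We can thus fix the end states so that this conditional mean is at least $\eta_0nP/2$ and

$$\Phi_v,\Psi_v,\Xi\le\eta,\qquad\Xi\le50Q^{\kappa-k}/n,\qquad\Gamma_v\le100Q^{\kappa-k}n^2.$$

Call the resulting pinned law $\nu$.

*Step 2: tilt.* Take $\nu^\pm$ from Proposition 6. Append to each state the running totals, from the start of its segment, of $y_j^v$ and of $|A_{j-1}|$. The totals can be checked locally, so we still have chain laws, with independent segments. They have entropy at most $5n$ per link. By Propositions 5 and 6, both laws satisfy

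$$\Xi\le150Q^{\kappa-k}/n,\qquad\Gamma_v\le301Q^{\kappa-k}n^2,$$

and, if $k>1$, also $\Phi(\nu^\pm;V_v\setminus\{v\},Q^k,k-1)\le7$.

Let $\mu$ and $\mu^\pm$ be the laws of $(Z_j^w)_{w\in V_v}$ at a uniformly random player under $\nu$ and $\nu^\pm$. By convexity, $\Delta(\mu)\le\eta$. By Proposition 6(a), $\mu$ is a mixture in which $\mu^\pm$ has weight $1/3$. Proposition 3(ii) then gives $\Delta(\mu^\pm)\le3(\eta+\ln2)\le3$.

*Step 3: choose a child.* Call a child $q$ *eligible* if $t_q$ lies between $\mathbb E^-\bar y^v$ and $\mathbb E^+\bar y^v$. At least a fraction $10^{-7}$ of the children are eligible. The two laws $\nu^\pm$ do not depend on the child, so we can average over the children.

If $k>1$, let $\mu_q^\pm$ be the marginal of $\mu^\pm$ on $V_q$. By Proposition 3(iii), the quantities

$$\Phi_q(\nu^+)+\Phi_q(\nu^-)+\Delta(\mu_q^+)+\Delta(\mu_q^-)$$

add up to at most 20. Choose an eligible $q$ for which this quantity is at most $2\cdot10^8/Q\le\eta_0/2$.

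If $k=1$, let $\Gamma'_q$ be defined like $\Gamma_v$, using only the labels in the subtree of $q$. KL divergence from a product law is superadditive, so $\sum_q\Gamma'_q\le\Gamma_v\le n^{2.05}$ under both laws. There are $n^5$ children. Choose an eligible $q$ with $\Gamma'_q(\nu^+)+\Gamma'_q(\nu^-)\le n^{-2}/2$.

*Step 4: steer.* Choose $p\in[0,1]$ with $p\,\mathbb E^+\bar y^v+(1-p)\mathbb E^-\bar y^v=t_q$. Independently for each segment, select $\nu^+$ with probability $p$ and $\nu^-$ otherwise. Draw the two totals of the segment from the selected law, and condition that law on them. The result is a random pinned chain law $\nu'$. Apart from records, its support lies in that of $\nu$.

Under $\nu'$, the values of $\bar y^v$ and $P^{-1}\sum_j|A_j|$ are constant. These two values, $\Xi$, and the relevant ones among $\Phi_q,\Gamma_q,\Gamma'_q$ are averages of $2^{2n}$ independent segment terms. Each term is at most $2^{n/5}$ in absolute value. (A label vector has KL divergence at most $n2^{n/10}$.) Their means are the $p$-mixtures of their values under $\nu^\pm$. By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $2^{-n/2}$ of their means. In particular, $q$ is centred, by (3).

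If $k>1$, then by (5) and Proposition 3(i), also $\Psi_q\le\eta_0/2+o(1)$ with probability $1-o(1)$. Fix an outcome with all these properties. For $k>1$ it satisfies (P2) at $q$, since $\Gamma_q\le\Gamma_v$ and $Q\ge400$.

*Step 5: count the moves.* The centring in Step 4 works for any eligible child. Applying it to two non-adjacent ones gives two configurations in the support of $\nu$ whose values of $u^*$ differ by at least $2\delta_q>2\varepsilon'$. They have the same crossing sequence on link 0. Hence the observer has not halted under $\nu$.

The number of new moves therefore equals $\tau$, and its mean under $\nu$ is at least $\eta_0nP/2$. By Proposition 6(a), its mean under $\nu^\pm$ is at least $\eta_0nP/6$. Under $\nu'$ it is thus at least $\eta_0nP/7$. This proves (P1).

*Step 6: restart.* If $k=1$ and $q$ is not a leaf, fix all the states of $\nu'$ so that the average conditional KL divergence on the subtree of $q$ is at most $\Gamma'_q\le n^{-2}$. The inputs are now independent, and every combination in their supports satisfies (P1). Discard the old signs and records, and apply Proposition 4. ∎

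**Theorem 1** *There are absolute constants $c,\varepsilon_1>0$ such that, for large $n$ and $0\le\varepsilon'\le\varepsilon_1$, every token protocol that estimates $u^*$ to within $\varepsilon'$ sends at least $c\,n\min\{\log(1/\varepsilon'),n\}$ bits over some link on some input.*

**Proof** We may assume that no link ever carries more than $n^2$ bits. By (2), Lemma 1 can be applied $t=\Omega(\min\{\log(1/\varepsilon'),n\})$ times from the root. By (P1), some run then has at least $t\eta_0nP/7$ moves on $P$ links. ∎

## 3. Application to Cluster-Tree Wireless Sensor Networks

**Theorem 2** *There are absolute constants $c,\varepsilon_0>0$ and $D_0$ such that, on every tree of depth $D\ge D_0$, for every $\gamma>0$ and $0\le\varepsilon\le\varepsilon_0$, every deterministic protocol for Problem (1) has load at least*

$$c\log D\cdot\min\{\log(1/\varepsilon),\log D\}.$$

*This holds even if all priorities are 1, all capacities are public and only the channel of the sink can be congested. For $D=N^{\Omega(1)}$, Proposition 1 is therefore optimal up to a constant factor.*

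**Proof** Put $n=\lfloor(\log D)/6\rfloor$ and take a longest path from the sink. The sink and the first sensor, called the *probe*, form the observer. The next $2^{5n}$ sensors form $P$ players of $2^n$ sensors each. Every other sensor is *idle* and belongs to the same party as its nearest ancestor among these nodes.

The probe has $[m,M]=[1/4,3/4]$, and idle sensors have $[1/8,1/4]$. For $0\le i<2^{n-1}$ and $u_i=1/4+i2^{-n}$, player $j$ gives two of its sensors

$$m=u_i,\qquad M=u_i+\tfrac12\big(x_j(u_{i+1})-x_j(u_i)\big),$$

with $M$ rounded to a multiple of $2^{-2n}$. At a level $u\in[1/4,3/4]$, these $2^n$ sensors demand a public constant plus $x_j(u)-1/4+O(2^{-n})$.

Let the capacity of the sink be the sum of these constants, plus $1/4$ for each idle sensor, plus $P/4+1/2$. Let all other capacities be $N$. The optimal level $u$ lies in $(1/4,3/4)$, equals the rate of the probe, and satisfies $\bar x(u)=1/2+O(2^{-n})$. So the output of the probe is within $\varepsilon+O(2^{-n})$ of $u^*$.

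It remains to turn a protocol of load $B$ into a token protocol. The holder processes the messages it has received, and delivers its internal messages until none is left. If it has messages for its right neighbour, or that neighbour has never held the token, it passes the token to the right with those messages. Otherwise it passes the token to the left, with all its messages for that side.

Whenever the token leaves a player to the left, neither that player nor any to its right has anything left to send. So when the observer cannot move, no message is pending, and the probe has produced its output. Every round trip over a link, except the first, carries at least one bit. Sending the messages in a self-delimiting code, one bit per round trip, therefore costs $O(B+1)$ bits per link. Theorem 1 completes the proof. ∎

Theorem 2 covers every deterministic finite-precision implementation of the CDM, or of primal or dual decomposition, that guarantees accuracy $\varepsilon$ in our model. It also shows that, on trees of depth $N^{\Omega(1)}$, such a guarantee with $O(\log N)$ bits per link per iteration requires $\Omega(\min\{\log(1/\varepsilon),\log N\})$ iterations.

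On a path with a fixed signalling schedule, the bound holds for the average link as well. Indeed, half of the links carry at most twice the average, and the boundaries between players can be chosen among those links, with surplus sensors left idle.

**Corollary 1** *Let each of $N$ nodes on a path hold an integer of $\lceil\log N\rceil$ bits. Every deterministic protocol by which an end node learns the median has load $\Omega(\log^2N)$. Every deterministic streaming algorithm for this median with $p$ passes and $s$ bits of memory has $ps=\Omega(\log^2N)$.*

**Proof** Form the players as above, and scale the integers to $[0,1)$. Give player $j$ the values $x_j^{-1}\big(1/4+(i-\tfrac12)2^{-n-1}\big)$ for $1\le i\le2^n$, rounded to multiples of $2^{-2n}$. Give the remaining nodes the two extreme values in equal numbers, up to one.

For $u\in[1/4,3/4]$, the fraction of the players' values below $u$ is $2(\bar x(u)-1/4)+O(2^{-n})$. So the median is $u^*+O(2^{-n})$, and the token simulation and Theorem 1 apply. A streaming algorithm gives a protocol of load $O(ps)$ by passing its memory along the path. ∎

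The $O(\log^2N)$ protocol of [8] is thus optimal among deterministic protocols on a path.

## 4. Conclusions

For trees of depth $N^{\Omega(1)}$, with $O(\log N)$-bit data and bounded priority ratios, we have determined the worst-case deterministic signalling cost of fair rate allocation up to a constant factor. In summary:

- Each bit of precision, up to $\Theta(\log N)$ bits, costs $\Theta(\log N)$ bits on the busiest link.
- Bisection attains this cost, and no deterministic asynchronous protocol improves on its order.
- The median on a path has the same cost as the exact allocation, $\Theta(\log^2N)$.

The result is asymptotic, and its constants are far too weak for networks of present size. It does not conflict with the good average behaviour reported in [1]. We make no claim about randomized protocols or protocols that encode information in timing. For shallow trees, our upper and lower bounds do not match.

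## Appendix

### Proof of Proposition 6

All vectors have coordinates in $V_v$. Expectations without a superscript refer to $\nu$. For an interval $S$, put $\Sigma_S=\sum_{j\in S}Z_j$.

**A.1. Good end states leave freedom in every direction.** Put $c_0=2^{-20}/200$ and $\eta_1=c_0/1000$. The end states of a test interval $S$ of scale $\ell$ are *good* if

$$\sum_i\Delta(X_{S,i}\mid s_{\partial S})\le\eta_1,$$

with truncation $Q^k$. By (4), the probability of not being good, averaged over scales and test intervals, is at most $\eta/\eta_1$.

Condition on good end states, and put $Y_S=\sqrt n\,\Sigma_S/|S|$. We claim that for every Euclidean unit vector $\alpha$ and every real $t$,

$$\mathbb E|\langle\alpha,Y_S\rangle-t|\ge0.02.\tag{A1}$$

The piece $S_{[20]}$ contains a block of size $2^{\ell-2}$. So the squared coefficients of the signs in $\langle\alpha,X_{S,20}\rangle$ add up to at least $1/16$. Since $\cos x\le e^{-x^2/2}$ on $[-1,1]$,

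$$\mathbb E_\pi\cos(\langle\alpha,X_{S,20}\rangle-t)\le e^{-1/32}<0.97.$$

Use the test function $c_0\cos(\langle\alpha,x\rangle-t)$ and Hoeffding's lemma. They give

$$\mathbb E\cos(\langle\alpha,X_{S,20}\rangle-t)\le0.97+2^{20}c_0/2+\eta_1/c_0\le0.974.$$

For $i>20$, the piece has $2\cdot2^{\ell-i}$ players. Blocks of size at most $2^{\ell-i}$ contribute at most $4\cdot4^{-i}$ in total to the sum of squared coefficients. Each of the $i$ larger sizes contributes at most the same amount. The test function $\min\{1,|\langle\alpha,x\rangle|\}$ and the sub-Gaussian bound therefore give

$$\mathbb E\min\{1,|\langle\alpha,X_{S,i}\rangle|\}\le\Delta(X_{S,i}\mid s_{\partial S})+(2i+3)2^{-i}.$$

The right-hand sides add up to less than $10^{-4}$.

Now $Y_S$ is the sum of the $X_{S,i}$, a function of $s_{\partial S}$, and a remainder. The function of $s_{\partial S}$ comes from the blocks that cross an end of $S$. The remainder comes from $S\setminus S_g$ and is at most $2n2^{-g}\le2/n$ in each coordinate. Since $|\cos x-\cos x'|\le2\min\{1,|x-x'|\}$, we get $\mathbb E\cos(\langle\alpha,Y_S\rangle-t)\le0.98$ for all $t$. The inequality $|x|\ge1-\cos x$ proves (A1).

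**A.2. Construction.** Put $G=\lceil n^{1/4}\rceil$ and $\rho=1/(20\sqrt n)$. Independently for each segment, choose a *layout* as follows. Pick $\ell_0$ uniformly from $\{n+1,\dots,n+G\}$. Cut the segment into intervals of length $2^{\ell_0}$ with a uniform offset, and discard the incomplete ends. Repeated halving produces the *cells*, a cell of scale $\ell$ having $2^\ell$ players.

The *frames* are the cells of scales $\ell_0,\ell_0-G,\dots$, down to the first of these scales that is at most $n/2$. A non-bottom frame $J$ splits into $2^G$ *subframes*, whose end links form the *grid* of $J$. The scales strictly between those of $J$ and its subframes form its *band*. A scale in $(n/2,n]$ is *safe* if it differs from every frame scale by at least $3g$. Each scale is unsafe with probability $O(g/G)$.

Let $S\subset J$ be a cell of a safe scale in the band of $J$. Given the grid states, the subframes are independent. Each occupies a fraction at most $2^{-3g}$ of $S$, and $|Z_j^w|\le\sqrt n$. So each coordinate of $Y_S$ has conditional standard deviation at most

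$$n2^{-3g/2}\le n^{-2}.\tag{A2}$$

Let $Y'_S$ be the conditional mean of $Y_S$ given the grid states in $S$, including its ends. For good end states, $Y'_S$ satisfies (A1) with $0.01$ in place of $0.02$.

Still conditioning on good $s_{\partial S}$, consider the set of vectors $\mathbb E[dY'_S]$, where $d$ ranges over the functions of these grid states with $|d|\le1$ and $\mathbb Ed=0$. This set is compact and convex. Its support function is $\alpha\mapsto\min_t\mathbb E|\langle\alpha,Y'_S\rangle-t|$, so it contains the ball of radius $0.01$. Write $\mathbf e_v$ for the unit vector of coordinate $v$. We obtain a function $d_S$ of the grid states in $S$, zero when the end states are not good, such that

$$|d_S|\le1,\qquad\mathbb E[d_S\mid s_{\partial S}]=0,\qquad\mathbb E[d_S\Sigma_S\mid s_{\partial S}]=\mathbf 1_{\rm good}\frac{|S|}{100\sqrt n}\,\mathbf e_v.\tag{A3}$$

For $\theta=\pm1$, generate $\nu^\theta$ from the top down. First draw the end states of the top frames from $\nu$. For a frame $J$, let $h_J$ be the density of its end states in this process relative to $\nu$, given the layout. Call $J$ *open* if $1/2\le h_J(s_{\partial J})\le2$.

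For a non-bottom frame, draw an independent mark $\lambda_J$. It equals each safe scale in the band with probability $\rho$, and is $0$ otherwise. Then draw the grid states from their law under $\nu$ given $s_{\partial J}$. If $J$ is open and $\lambda_J\ne0$, multiply that law by

$$\prod_{S\subset J\text{ of scale }\lambda_J}(1+\theta d_S).$$

This is a density, because the factors are independent with mean 1 given the end states of these cells. Continue in the subframes. Finally, fill in the bottom frames and the discarded ends from the conditional laws of $\nu$.

Record the layout on every link strictly inside its segment. On every link strictly inside $J$, record $\lambda_J$ and, if $\lambda_J\neq0$, all the grid states of $J$. Each factor above is a function of a record. Each player can check that the records on its two links agree with each other and with the actual states. Hence $\nu^\theta$ is a pinned chain law.

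**A.3. Proof of (a).** Fix the layout. Below, $S$ ranges over the cells of safe scales in the band of $J$. Let $f$ be a function of the end states of a subframe $J'$. Integrating out the cells that do not contain $J'$ gives

$$\mathbb E^\theta[f\mid s_{\partial J}]=\mathbb E\Big[\Big(1+\theta\rho\mathbf 1_{J\text{ open}}\sum_{S\supset J'}d_S\Big)f\ \Big|\ s_{\partial J}\Big].\tag{A4}$$

Consequently,

$$h_{J'}=\mathbb E\Big[h_J\Big(1+\theta\rho\mathbf 1_{J\text{ open}}\sum_{S\supset J'}d_S\Big)\ \Big|\ s_{\partial J'}\Big].\tag{A5}$$

Top frames have $h_J=1$, and $\rho G\le1/3$. By induction, every $h_J$ lies in $[1/3,3]$. All factors depend only on states, and the bottom frames are filled in from $\nu$. This proves (a).

**A.4. Proof of (b).** We first show that most frames are open. The functions $d_S$ of one scale are orthogonal. So their average over the $2^r$ cells that lie $r$ scales below a given cell has $L^2$ norm at most $2^{-r/2}$. By Cauchy–Schwarz,

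$$\operatorname{avg}_{J'\subset J}\mathbb E\Big(\sum_{S\supset J'}d_S\Big)^2\le G\Big(1+2\sum_{r\ge1}2^{-r/2}\Big)\le6G.$$

Apply Jensen's inequality to (A5). The cross term vanishes because $\mathbb E[d_S\mid s_{\partial J}]=0$, and $h_J\le2$ on open frames. Thus the average of $\mathbb Eh_J^2$ grows by at most $24\rho^2G$ per band. There are at most $n/G$ bands, so at every frame scale the average of $\mathbb E(h_J-1)^2$ is at most $24\rho^2n=0.06$. The average $\nu$-probability that a frame is not open is therefore at most $0.24$.

Next apply (A4) with $f=\mathbb E[\Sigma_{J'}\mid s_{\partial J'}]$, sum over $J'$, and use (A3). This has two consequences. First, by induction from the bottom frames,

$$\mathbb E^\theta[\Sigma_J^w\mid s_{\partial J}]=\mathbb E[\Sigma_J^w\mid s_{\partial J}]\qquad\text{for every frame }J\text{ and every }w\ne v.\tag{A6}$$

Second, telescoping over the bands gives

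$$\theta\big(\mathbb E^\theta\bar Z^v-\mathbb E\bar Z^v\big)=\frac{\rho}{100\sqrt n}\sum_J\sum_S\frac{|S|}P\,\mathbb E\big[h_J\mathbf 1_{J\text{ open}}\mathbf 1_{S\text{ good}}\big].$$

Average over the layouts. A test interval of scale $\ell$ is a cell with probability at most $2^{-\ell}$, and the top frames cover all but a fraction $o(1)$ of the players. For small $\eta$, the double sum thus has mean at least

$$\frac12\cdot\frac n2\big(0.76-\eta/\eta_1-o(1)\big)\ge\frac n8.$$

It follows that $\mathbb E^+\bar Z^v-\mathbb E^-\bar Z^v\ge1/8000$.

It remains to pass from $Z$ to the labels. We have

$$|Z_j^v-20y_j^v|\le(|Z_j^v|-20)_++40\cdot\mathbf 1[y_j^v\text{ is not ideal}].$$

Using $(|x_v|-20)_+$ as a test function in $\Psi_v$, the first term has average expectation at most $\eta+2e^{1/2-20}\le\eta+10^{-8}$ under $\nu$. By (a),

$$20\big(\mathbb E^+\bar y^v-\mathbb E^-\bar y^v\big)\ge\frac1{8000}-6(41\eta+10^{-8})\ge10^{-4}$$

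for small $\eta$. This proves (b).

**A.5. Proof of (c).** We now drop the coordinate $v$. Let $T$ be a test interval of scale $\ell$. Call it *regular* if $\ell$ is safe, $T$ lies in a frame $J$ whose band contains $\ell$, and $\lambda_J=0$. Averaged over $T$, the probability of being irregular is

$$O(g/G+2^{-3g}+\rho G)=O(gn^{-1/4}).$$

Each interval contributes at most $gQ^k\le gn^{1/20}$ to the potential, so irregular intervals contribute $o(1)$.

Let $T$ be regular. Subframes of $J$ have size at most $2^{\ell-3g}$, so there is an interval $T^\circ$ with ends on the grid of $J$ and $T^{(k)}\subseteq T^\circ\subseteq T^{(k-1)}$. Let $O$ consist of the layout, the mark $\lambda_J$, and all states with their records on the links not strictly inside $T^\circ$. By convexity, conditioning on $O$ instead of the end states of $T^{(k-1)}$ can only increase the expected divergence.

Since $\lambda_J=0$, no new record in $O$ lists a state strictly inside $T^\circ$. Given $O$, the grid states in $T^\circ$ therefore have their law under $\nu$ given $s_{\partial T^\circ}$. Couple the two conditional laws so that these grid states coincide.

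Up to a function of $s_{\partial T^\circ}$, the vector $X_{T,i}$ equals $\sqrt n\,2^{-\ell}\sum_{j\in T_{[i]}}Z_j$. Under both laws, the subframes are independent given the grid states, so the bound (A2) applies to this sum. By (A6), its two conditional means differ only through the at most four subframes that are cut by an end of the piece. Each of these contributes at most $n2^{-3g}$ per coordinate. The two copies of $X_{T,i}$ are thus at expected $\ell_1$ distance $O(|V_v|n^{-2})$. By Proposition 3(i),

$$\Delta_{\nu^\theta}(X_{T,i}\mid O)\le\Delta_\nu(X_{T,i}\mid s_{\partial T^\circ})+O(1/n).$$

Given the layout and $\lambda_J=0$, the law of $s_{\partial T^\circ}$ has density at most 3 relative to $\nu$, because $h_J\le3$. By (4) and Proposition 3(iii), the expectation of the right-hand side is at most three times the $(T,i)$ term of $\Phi_v(\nu)$, plus $O(1/n)$. Summing over $i$ and averaging over $T$ and $\ell$ proves (c). ∎
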